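\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\MC}{\operatorname{MCerr}}
\newcommand{\Cal}{\operatorname{CalErr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\debt}{\operatorname{debt}}
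\newcommand{\sig}{\operatorname{sig}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}

\title{Online Multicalibration Below $\sqrt T$: Instance-Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest online multicalibration error attainable on a given instance. Known instance-adaptive bounds stop at $\sqrt T$. For i.i.d.\ data on a finite context space with distinct conditional means, and for any group family, we prove that the optimal cumulative error is $O(1)$, $\widetilde\Theta(T^{1/4})$ or $\Theta(\sqrt T)$, according to whether the context distribution lies inside, on the boundary of, or outside an explicit convex cone. One learner attains all three rates up to logarithmic factors. The error is bounded whenever the context carries some information about the outcome within each pattern of group memberships.

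Fast rates survive adversarial distribution shift: every compact convex class of instances from the first regime admits error $O(\log T)$. For arbitrary context spaces we give an efficient algorithm that adapts to the predictive strength of features outside the groups. Suppose outcomes are adversarial, but one bit of the context agrees with the outcome with probability $(1+\gamma)/2$. Then its calibration error is $O(\gamma^{-2}\log^2T)$, whereas $T^{0.58}$ is unavoidable without the bit. Its multicalibration error is $\widetilde O(\min\{\sqrt{T/\gamma},T^{2/3}\})$. We prove a matching multicalibration lower bound for this model, and for every compact convex class of noisy distributions on a finite feature set.
\end{abstract}

\section{Introduction}

Probability forecasts are calibrated if, among the rounds on which any given value was announced, the event occurs with about that frequency. Multicalibration \citep{hkrr} asks for this within every member of a family of overlapping groups. The worst-case rates over $T$ rounds are now largely understood. For polynomially many groups, the cumulative error is $\widetilde\Theta(T^{2/3})$ \citep{nrrx,gms,clnr}. Without groups, its exponent lies between $0.58$ and $0.608$ \citep{noarov}.

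\citet{hmrz} asked whether typical instances allow better rates. Their algorithm has error $\widetilde O(\sqrt T)$ when the conditional means follow a few-valued score that rarely changes and whose thresholds the groups can represent. It is natural to take $\sqrt T$ as the limit. It is the error of announcing the true conditional probabilities, and no forecaster beats it on fair coin flips.

Their lower bound shows that their rate is attained on \emph{some} instances. It does not identify the right rate on a given instance. Their upper bound also gives no improvement once the means drift freely. This leaves the following question.
\begin{quote}
\emph{What is the smallest multicalibration error achievable on a given instance, and which property of the instance determines it?}
\end{quote}

The deciding property is whether the forecaster can mix contexts with different means into each prediction value without upsetting any group. If it can, then adjusting the mixture cancels sampling noise as the noise arrives. For i.i.d.\ data on a finite context space with distinct means, this gives exactly three regimes, with errors $O(1)$, $\widetilde\Theta(T^{1/4})$ and $\Theta(\sqrt T)$ (Theorem~\ref{thm:tri}). Threshold representability appears in an unexpected role: it is what prevents mixing. Instances whose thresholds are all representable lie in the \emph{slowest} regime. In contrast, if each pattern of group memberships is shared by at least two contexts, almost every instance has bounded error.

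The phenomenon does not depend on stationarity. An adversary who moves freely within a compact convex class of fast instances can force only $O(\log T)$ error (Theorem~\ref{thm:shift}). For arbitrary contexts and large group families, we give an efficient algorithm whose error is governed by the set of prediction values at which the available features have little predictive edge (Theorem~\ref{thm:edge}). A fixed edge, however small, reduces adversarial calibration error from polynomial to polylogarithmic, and multicalibration error from $T^{2/3}$ to $\widetilde O(\sqrt T)$. The multicalibration bound is tight class by class (Theorem~\ref{thm:tight}).

\subsection{Related Work}

The closest work is \citet{hmrz}, from which we take the refinement tree, the depth-by-depth accounting and the idea of representing thresholds by groups. \citet{llr} give adaptive bounds for marginal calibration, and \citet{hmrz2} treat multiclass outcomes. For the error measure studied here, all of these bounds are at least $\sqrt T$. Our class-by-class lower bound follows the plan of \citet{clnr,clnr2}: use orthogonal sign patterns to force nearly truthful predictions, then charge for noise. \citet{ghkrs} characterize when multicalibration implies Bayes optimality. Our slowest regime is one in which it implies Bayes optimality on a positive fraction of the population.

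Untruthful forecasts are known to reduce calibration error. \citet{qv} and \citet{hqyz} give examples in which outcomes known in advance erase earlier errors, and cancellation underlies the upper bounds of \citet{dagan} and \citet{noarov}. \citet{qz} obtain polylogarithmic error on fair coins for the weaker distance from calibration. \citet{gr} obtain fast $\epsilon$-calibration when the forecaster names two nearby values and is scored on the one closer to the outcome. Our tilting step is a noisy analogue of their rule inside the standard protocol. Both modify the two-point forecast of \citet{foster}, which \citet{gjnpr} extended to groups.

There are several analogies elsewhere in online learning. These include fast and slow approachability \citep{mp}, logarithmic regret from weak hints \citep{dfhj}, and constrained adversaries \citep{rst}. Our count of bins with small edge plays the role of the zooming number of \citet{ksu}. The hints in online recalibration \citep{hty} have a different purpose: they are benchmarks whose accuracy must be preserved.

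\section{Online Multicalibration and Tilted Bins}\label{sec:setup}

\subsection{Protocol and Error Notion}

Fix a horizon $T\ge3$ and a finite family $\cG$ of groups $g:\cX\to\{0,1\}$ that contains the constant group $\one$. In round $t$, Nature reveals a context $x_t\in\cX$. The learner draws a prediction $p_t$ from a finitely supported distribution $\pi_t$ on $[0,1]$, and Nature reveals $y_t\in\{0,1\}$. The outcome may depend on the past, $x_t$ and $\pi_t$, but not on the learner's fresh randomness. Let $\cF_t$ be the history through round $t$.

Write $\phi(x)=(g(x))_{g\in\cG}$ for the \emph{membership pattern} of $x$, and set
\[
Z_t(v)=\sum_{s\le t:\,p_s=v}(y_s-v)\phi(x_s),\qquad
\MC_\cG(t)=\max_{g\in\cG}\sum_v|Z_t(v)_g|.
\]
When $\cG=\{\one\}$ we write $\Cal(t)$. When constants may depend on $\cG$, we use $\Err_t=\sum_v\|Z_t(v)\|$, with the Euclidean norm. It satisfies $\MC_\cG(t)\le\Err_t\le|\cG|\MC_\cG(t)$. Both errors are subadditive over any partition of the rounds.

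\subsection{Bins, Tests and Tilts}

The efficient algorithm also receives a finite set $\cS$ of \emph{signals} $s:\cX\to[-1,1]$, which contains $\cG$ and is closed under negation. Signals may be raw features or trained models. We do not ask for calibration with respect to them. Let $L$ be a sufficiently large absolute constant times $\log(T|\cS|)$, and put
\[
d_{\max}=\lceil\tfrac12\log_2T\rceil,\qquad w_d=2^{-d},\qquad H=\{2^{-1},2^{-2},\dots,2^{-d_{\max}-1}\}.
\]

\paragraph{Bins.} Let $\sig(a)=1/(1+e^{-a})$. The depth-$d$ bins are $I=[\sig(jw_d),\sig((j+1)w_d)]$ for integers $j$ with $-\lceil\ln T\rceil\le jw_d<\lceil\ln T\rceil$. Such a bin has center $r_I=\sig((j+\frac12)w_d)$ and width $w_I=w_d$. Initially the depth-$0$ bins are active. Splitting a bin replaces it by its two children. Predictions are endpoints of active bins.

\paragraph{Tests.} Each endpoint $v$ runs AdaHedge \citep{rooij} on the rounds with $p_t=v$. Its experts are the functions $\pm g$ for $g\in\cG$, together with $T$ copies of the zero function. Expert $e$ gains $e(x_t)(y_t-v)$. Let $h_{t,v}\in[-1,1]$ be the average of $e(x_t)$ under the current weights. It depends on $x_t$ only through $\phi(x_t)$.

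\paragraph{Tilts.} In each round the algorithm selects at most one bin $I_t$, with an intensity $\rho_t\in[0,\frac12]$ and a tilt $\theta_t\in[-1,1]$. Put $\rho_{t,I}=\rho_t\one[I_t=I]$. If no bin is selected, set $\rho_t=\theta_t=0$. For $s\in\cS$, $\tau\in[T]$ and $\eta\in H$, bin $I$ keeps the weight
\[
\omega_{t,I}(s,\tau,\eta)=\prod_{\tau\le j<t}\bigl(1+\eta\rho_{j,I}(s(x_j)-\theta_j)(y_j-r_I)\bigr).
\]
For a set of rounds $S$, define the mass, gain and debt of $I$ by
\[
M_S(I)=\sum_{t\in S}\rho_{t,I}|y_t-r_I|,\quad
G_S(I)=\sum_{t\in S}\rho_{t,I}\theta_t(y_t-r_I),\quad
\debt_S(I)=5w_IM_S(I)-G_S(I).
\]

\subsection{The Tilted-Bin Algorithm}

Let $v_{\min}$ and $v_{\max}$ be the extreme endpoints. After seeing $x_t$, the algorithm does the following.
\begin{enumerate}[leftmargin=18pt,itemsep=1pt]
\item If $h_{t,v_{\min}}\le0$, predict $v_{\min}$. Otherwise, if $h_{t,v_{\max}}\ge0$, predict $v_{\max}$. In either case go to step 5.
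\item Select the leftmost active bin $I_t=[l,u]$ with $a:=h_{t,l}>0$ and $b:=-h_{t,u}\ge0$. Put $\rho_t=ab/(a+b)$.
\item Let $\theta_t$ be the average of $s(x_t)$ over triples $(s,\tau,\eta)$ with $\tau\le t$, weighted by $\eta\,\omega_{t,I_t}(s,\tau,\eta)$.
\item Predict $u$ with probability $(a+\rho_t\theta_t)/(a+b)$, and $l$ otherwise.
\item Observe $y_t$ and update the weights. If a bin $I$ was selected and $\debt_{[t]}(I)\ge4L/w_I$, split it.
\end{enumerate}
Step 4 is valid because $\rho_t\le\min\{a,b\}$. Lemma~\ref{lem:split} shows that depths never exceed $d_{\max}$. Each round takes a number of operations polynomial in $T$ and $|\cS|$.

\section{Why Fast Rates Are Possible: Marginal Calibration Intuition}

\paragraph{Step 1: Mixing gives control.} Take two equally likely contexts with means $1/4$ and $3/4$. Use the predictions $3/8$ and $5/8$, sending each context to the nearer one with probability $3/4$. Both predictions are unbiased. Changing the two routing probabilities moves the pair of expected biases in any direction. The learner can therefore push the accumulated error toward zero at a constant speed, and the error stays bounded.

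\paragraph{Step 2: Represented thresholds remove control.} Suppose a linear combination $k$ of the groups satisfies $k(x)(\mu_x-v)\ge0$ for all $x$, where $\mu_x$ is the mean at $x$. The $k$-weighted error at $v$ can then only drift upward. Using $v$ on $n$ rounds with $k(x_t)\ne0$ leaves error of order $\sqrt n$.

\paragraph{Step 3: The boundary.} If the context frequencies only just suffice for mixing, their random fluctuations leave about $\sqrt T$ rounds unmixed. By Step 2, these cost $T^{1/4}$.

\paragraph{Step 4: A weak signal pays for discretization.} Against an adversary, randomizing between the ends of a bin of width $w$ loses $O(w)$ per unit of mass. Tilting toward a signal with edge $\gamma$ gains $\gamma$ per unit. When $w\ll\gamma$ the net drift is negative, so the bin never needs refining.

\section{Two Complexity Measures}

We start with finite $\cX$. An \emph{instance} $P=(D,\mu)$ is a law of $(x,y)$ with $D_x=\Pr[x]>0$ and $\mu_x=\E[y\mid x]\in(0,1)$ for every $x$.

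\begin{definition}[Pooling cone]
A vector $u\in\R_{\ge0}^{\cX}$ is a \emph{pool at $v\in[0,1]$} if
\[
\sum_xu_x(\mu_x-v)\phi(x)=0\qquad\text{and}\qquad u_x=0\ \text{ whenever }\mu_x=v.
\]
Let $\cC=\cC(\mu,\cG)\subseteq\R^\cX$ be the convex cone of finite sums of pools. The instance is \emph{steerable} if $D$ is in the interior of $\cC$, \emph{pinned} if $D\notin\cl\cC$, and \emph{critical} otherwise.
\end{definition}

Thus $D\in\cC$ exactly when some perfectly multicalibrated randomized predictor with finite range never outputs $\mu_x$ at $x$. An instance is pinned exactly when all perfectly multicalibrated predictors of finite range output the true mean with probability bounded away from zero. For each $\mu$, the critical $D$ form a null set, since they lie on the boundary of a convex cone.

\begin{example}[All three regimes occur]
Let $\cX=\{0,1\}^2$, with the two coordinates and $\one$ as groups. Let $(\mu_{00},\mu_{11},\mu_{01},\mu_{10})=(0.1,0.2,0.8,0.9)$. The only linear relation among the patterns is $\phi(00)+\phi(11)=\phi(01)+\phi(10)$. So the nonzero pools are the positive multiples of $(1/|\mu_x-v|)_x$ for $0.2<v<0.8$. These span $\R^4$, because the four poles are distinct, so steerable $D$ exist. Every pool has $u_{00}\le u_{11}$, so any $D$ with $D_{00}>D_{11}$ is pinned. A segment between the two kinds contains a critical $D$.
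\end{example}

The second measure applies to any context space and any adversary. Let $\cK_t$ be the sigma-field generated by $\cF_{t-1}$ and $\phi(x_t)$.

\begin{definition}[Edge profile]\label{def:edge}
For a contiguous block $S\subseteq[T]$ and $r\in(0,1)$, let $\gamma_S(r)$ be the largest $\gamma\in[0,1]$ for which some $f\in\conv\cS$ satisfies
\[
\E[f(x_t)(y_t-r)\mid\cK_t]\ge\gamma\,\E[\,|y_t-r|\mid\cK_t]\qquad\text{for all }t\in S.
\]
The left side is defined from the members of $\cS$ by linearity, so $f$ may be chosen after play. Define
\[
\frac1{\gamma(r)}=\min_{\Pi}\sum_{S\in\Pi}\frac1{\gamma_S(r)},\qquad
N_d=\#\{\text{depth-$d$ bins }I:\gamma(r_I)\le20w_d\},
\]
where $\Pi$ ranges over partitions of $[T]$ into contiguous blocks and $1/0=\infty$.
\end{definition}

A threshold representation has the sign of $\mu_x-r$ at every context. An edge needs the right sign only on average given the memberships. A single feature outside the groups can therefore have an edge at every $r$ at once.

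\section{Main Theorems and Corollaries}

Let $\OPT_T(P)$ be the infimum of $\E\MC_\cG(T)$ over all learners, including those that know $P$, when the rounds are i.i.d.\ from $P$. Constants in Theorems~\ref{thm:tri} and~\ref{thm:shift} depend on $\cG$ and on the instance or class. Constants in Theorems~\ref{thm:edge} and~\ref{thm:tight} are absolute.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Setting}&\textbf{Earlier upper bound}&\textbf{This paper}\\
\midrule
I.i.d., steerable&$\widetilde O(\sqrt T)$&$O(1)$\\
I.i.d., critical, distinct means&$\widetilde O(\sqrt T)$&$\widetilde\Theta(T^{1/4})$\\
I.i.d., pinned&$\widetilde O(\sqrt T)$&$\Theta(\sqrt T)$\\
Adversarial within a steerable class&$O(T^{0.608})$&$O(\log T)$\\
Adversarial with a $\gamma$-hint, no groups&$O(T^{0.608})$&$O(\gamma^{-2}\log^2T)$\\
Adversarial with a $\gamma$-hint, $\mathrm{poly}(T)$ groups&$\widetilde O(T^{2/3})$&$\widetilde\Theta(\min\{\sqrt{T/\gamma},T^{2/3}\})$\\
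\bottomrule
\end{tabular}
\caption{Cumulative error. The earlier bounds in the first four rows come from running a marginal calibration algorithm \citep{hmrz,noarov} on each membership pattern.}
\end{table}

\begin{theorem}[Instance-optimal online multicalibration]\label{thm:tri}
Let $\cX$ be finite, $\cG$ any group family and $P$ an instance.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $P$ is steerable, then $\OPT_T(P)=O(1)$.
\item If $P$ is critical and the means $\mu_x$ are distinct, then $\OPT_T(P)$ is $\Omega(T^{1/4})$ and $O(T^{1/4}\log T)$.
\item If $P$ is pinned, then $\OPT_T(P)=\Theta(\sqrt T)$.
\end{enumerate}
Let $\alpha=0,\frac14,\frac12$ in the three cases. A single learner, given only $\cX$, $\cG$ and $T$, has expected error $O(T^\alpha\log^3T)$ on every such instance and $\widetilde O(T^{2/3})$ against every adversary.
\end{theorem}

We do not claim that this last learner is efficient. We also leave open the rates of critical instances with tied means.

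\begin{theorem}[Adversarial shift]\label{thm:shift}
Let $\cP$ be a compact convex set of joint laws, each a steerable instance. Suppose Nature picks $P_t\in\cP$ adaptively and draws $(x_t,y_t)\sim P_t$. Then a learner that knows $\cP$, but not the $P_t$, can achieve $\E\MC_\cG(T)=O(\log T)$.
\end{theorem}

\begin{corollary}[Informative contexts]\label{cor:typical}
If $\mu$ is nonconstant on every nonempty cell $\{x:\phi(x)=a\}$, then $(D,\mu)$ is steerable for every $D$. For $\cG=\{\one\}$, a compact convex class of instances has minimax error $O(\log T)$ if none of its members makes $x$ and $y$ independent, and $\Omega(\sqrt T)$ otherwise.
\end{corollary}

\begin{theorem}[Edge-adaptive online multicalibration]\label{thm:edge}
For any context space and any adversary, with probability at least $1-T^{-2}$ the tilted-bin algorithm satisfies
\[
\MC_\cG(T)\le C\sqrt{TL\log T}+C\sum_{d=0}^{d_{\max}}\min\bigl\{\sqrt{TLN_d},\,Tw_d\bigr\}.
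\]
This is always $O(T^{2/3}(L\log T)^{1/3}+\sqrt{TL\log T})$. If $\cG=\{\one\}$, then on the same event
\[
\Cal(T)\le CL\log T+C\sum_{d=0}^{d_{\max}}\min\Bigl\{\frac{LN_d}{w_d},\,Tw_d\Bigr\}.
\]
The theorem also holds if $\cK_t$ is enlarged to include all of $x_t$.
\end{theorem}

\begin{corollary}[Adversarial outcomes with a weak hint]\label{cor:hint}
Suppose some $f\in\conv\cS$ satisfies $\E[(2y_t-1)f(x_t)\mid\cK_t,y_t]\ge\gamma>0$ in every round. Without knowing $f$ or $\gamma$, the algorithm achieves, with probability $1-O(1/T)$,
\[
\MC_\cG(T)=\widetilde O\bigl(\min\{\sqrt{T/\gamma},\,T^{2/3}\}\bigr),\qquad\text{and}\qquad
\Cal(T)=O(\gamma^{-2}L\log T)\ \text{ if }\cG=\{\one\}.
\]
If there are at most $k$ membership patterns, one marginal copy per pattern gives $\MC_\cG(T)=O(k\gamma^{-2}L\log T)$.
\end{corollary}

For example, let Nature choose the memberships and the outcome arbitrarily, and then append to the context a bit that equals $y_t$ with probability $(1+\gamma)/2$. We call this a \emph{$\gamma$-hint}. Adversarial label shift is covered as well. If the mean of a signal $s$ given $\cK_t$ is at least $c+2\gamma$ on positives and at most $c-2\gamma$ on negatives, take $f=(s-c)/2$.

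For binary outcomes, Theorem~\ref{thm:edge} also recovers the zero-residual segmented bound of \citet{hmrz}, including $\widetilde O(\sqrt{JT})$ for $J$ stationary segments.

\begin{corollary}[Threshold-representable means]\label{cor:thr}
Suppose that on each block $S$ of a contiguous partition, $\mu_t=\E[y_t\mid\cF_{t-1},x_t]$ takes at most $K_S$ values. Suppose also that for every $r$, some combination $h$ of groups with coefficient $\ell_1$-norm at most $B_S$, where $B_S\ge\frac34$, has $h(x_t)(\mu_t-r)\ge\frac34|\mu_t-r|$ on $S$. Then with high probability $\MC_\cG(T)=\widetilde O\bigl(\sqrt{T\sum_SB_SK_S}\bigr)$.
\end{corollary}

\section{Proofs of the Upper Bounds}

\paragraph{Proof Overview.} We first identify the directions in which the error at a prediction value can be corrected. For steerable instances this gives a restoring drift, which a minimax argument makes robust to distribution shift. For critical instances we postpone all corrections to a short final phase. A change of measure then removes the need to know the instance. Finally, for the tilted-bin algorithm, we bound the error by the size of the tree and show that bins with a large edge never split. The constants $c,C>0$ may change from line to line.

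\subsection{From Pools to Restoring Drift}

Fix $(D,\mu)$. For $v\in[0,1]$ define
\[
A_v=\operatorname{cone}\{(\mu_x-v)\phi(x):x\in\cX\},\qquad W_v=A_v\cap(-A_v),\qquad F_v=\{x:\phi(x)\in W_v\}.
\]
The cone $A_v$ consists of the possible drifts of $Z_t(v)$, and $W_v$ is a linear subspace. We call $x\in F_v$ \emph{free at $v$}: its noise can be corrected in either direction. Let $X_0$ be the set of $x$ such that $\sigma_x\phi(x)\in A_{\mu_x}$ for some sign $\sigma_x$. Write $\be_x$ for the coordinate vectors of $\R^\cX$. The next two lemmas are proved in Appendix~\ref{app:geom}.

\begin{lemma}[Free contexts]\label{lem:free}
For every $v\in[0,1]$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every pool at $v$ is supported on $F_v$.
\item Every $z\in A_v$ equals $\sum_{x:\mu_x\ne v}b_x(\mu_x-v)\phi(x)$ for some $b\ge0$ with $\|b\|_1\le C_v\|z\|$. If $z\in W_v$, then $b$ is supported on $F_v$.
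\item There is $k_v\in\R^\cG$ with $\langle k_v,\phi(x)\rangle(\mu_x-v)\ge0$ for all $x$, and $|\langle k_v,\phi(x)\rangle|\ge1$ for $x\notin F_v$. Moreover $\sup_v\|k_v\|<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Closure of the pooling cone]\label{lem:closure}
If $x\in X_0$, then $\be_x\in\cl\cC$. If the means are distinct, every point of $\cl\cC$ is a finite sum of pools and nonnegative multiples of vectors $\be_x$ with $x\in X_0$.
\end{lemma}

For a finite $V\subset[0,1]$, an \emph{admissible rule} is a randomized map that sends each $x$ to a value $v\in V$ at which $x$ is free. Under such rules, $Z_t=(Z_t(v))_{v\in V}$ stays in $W=\prod_{v\in V}W_v$.

\begin{lemma}[Restoring drift]\label{lem:drift}
If $P$ is steerable, there are a finite $V$, a neighborhood $\mathcal U$ of $P$, and $\eta,c,C>0$ with the following property. For every $z\in W$, some admissible rule produces a one-round increment $\xi\in W$ with
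\[
\E_{P'}\,e^{\eta\|z+\xi\|}\le(1-c)e^{\eta\|z\|}+C\qquad\text{for all }P'\in\mathcal U.
\]
\end{lemma}
\begin{proof}
Choose finitely many points of $\cC$ whose convex hull contains a neighborhood of $D$. Write each as a sum of pools, and let $V$ be the set of values used. Every vector close to $D$ is then a sum $\sum_{v\in V}u^v$, with $u^v$ a pool at $v$. In particular, admissible rules exist by Lemma~\ref{lem:free}(i).

Let $z\in W$ be nonzero and $\kappa\in(0,1)$. By Lemma~\ref{lem:free}(ii), there are $b^v\ge0$, supported on $F_v$ and of norm $O(\kappa)$, with $\sum_xb^v_x(\mu_x-v)\phi(x)=-2\kappa z_v/\|z\|$. Fix $\kappa$ small, independently of $z$, so that $D-\sum_vb^v=\sum_vu^v$ for some pools $u^v$. The rule that sends $x$ to $v$ with probability $(u^v_x+b^v_x)/D_x$ is admissible and has $\E_P\xi=-2\kappa z/\|z\|$. Since $\|\xi\|^2\le|\cG|$, we get $\E_{P'}\langle z,\xi\rangle\le-\kappa\|z\|$ on a neighborhood of $P$ that does not depend on $z$.

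Put $\Delta=\|z+\xi\|-\|z\|$. Then $\Delta^2\le|\cG|$ and $\Delta\le(2\langle z,\xi\rangle+|\cG|)/(2\|z\|)$. If $\|z\|\ge|\cG|/\kappa$, then $\E_{P'}\Delta\le-\kappa/2$. With $\eta=\kappa/(4|\cG|)$, the bound $e^a\le1+a+a^2$ for $|a|\le1$ gives $\E_{P'}e^{\eta\Delta}\le1-\eta\kappa/4$. For all smaller $z$, including $z=0$, the quantity $e^{\eta\|z+\xi\|}$ is bounded by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(a)]
In round $t$, use the rule of Lemma~\ref{lem:drift} for $z=Z_{t-1}$. By induction,
\begin{equation}\label{eq:expmoment}
\E e^{\eta\|Z_t\|}\le1+C/c\qquad\text{for all }t.
\end{equation}
Since $\Err_t\le\sqrt{|V|}\,\|Z_t\|$, the expected error is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Cover $\cP$ by finitely many neighborhoods $\mathcal U_1,\dots,\mathcal U_m$ from Lemma~\ref{lem:drift}. Each has its own $V_i$, $W^i$, $\eta_i$ and admissible rules. Keep a separate account $z^i\in W^i$ for each. An action is a pair consisting of an index $i$ and a deterministic rule admissible for $i$. It predicts by that rule and adds the increment to $z^i$ only.

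Let $\Phi=\sum_ie^{\eta_i\|z^i\|}$. In any state and for any $P'\in\cP$, Lemma~\ref{lem:drift} supplies a mixture of actions under which $\Phi$ increases by at most $C$ in expectation. This expectation is bilinear in the mixture and in $P'$. By the minimax theorem, one mixture works for all $P'\in\cP$. Playing such a mixture in every round gives $\E\Phi_T\le m+CT$. Jensen's inequality gives $\E\|z^i_T\|\le\log(m+CT)/\eta_i$. Finally, $\Err_T\le\sum_i\sqrt{|V_i|}\,\|z_T^i\|$ by subadditivity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
The restriction of a positive vector to a cell is a pool at its weighted average of $\mu$, unless that average equals some $\mu_x$ in the cell. As $\mu$ is nonconstant on each cell, the exceptions lie in finitely many hyperplanes. So the convex set $\cC$ is dense in the open positive orthant, and hence contains it. For the second claim, apply Theorem~\ref{thm:shift} if no member has constant $\mu$. A member with constant $\mu$ has $\cC=\{0\}$, so Theorem~\ref{thm:tri}(c) applies to it.
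\end{proof}

\begin{remark}[Accuracy]
In the setting of Corollary~\ref{cor:typical}, steering can cost arbitrarily little accuracy. Pair each $x$ with an $x'$ in its cell that has a different mean. Then $\be_x+\epsilon\be_{x'}$ is a pool at a value within $\epsilon$ of $\mu_x$. For small $\epsilon$, $D$ is interior to the cone of these pools. Use them in Lemma~\ref{lem:drift}, with $\kappa$ small enough. The expected error is bounded by a constant depending on $\epsilon$, and each prediction is within $\epsilon$ of the true mean except with probability $O(\epsilon)$.
\end{remark}

\subsection{Critical Instances and Unknown Instances}

\begin{lemma}[High-probability rates]\label{lem:known}
Let $P$ and $\alpha$ be as in Theorem~\ref{thm:tri}. For all $n\ge1$ and $\ell\ge\log(3n)$, some $n$-round learner satisfies $\Err_n\le Cn^\alpha\ell$ and $\max_{t\le n}\Err_t\le C\sqrt n\,\ell$ with probability at least $1-e^{-\ell}$ under $P$.
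\end{lemma}
\begin{proof}
For steerable $P$, use \eqref{eq:expmoment}, Markov's inequality and a union bound over $t$. For pinned $P$, predict $\mu_{x_t}$ and use Hoeffding's maximal inequality.

Let $P$ be critical with distinct means. We may assume that $n/\ell$ exceeds a large constant, since $\Err_t\le\sqrt{|\cG|}\,t$. By Lemma~\ref{lem:closure}, write
\[
D=\sum_{v\in V}u^v+\sum_{x\in X_1}c_x\be_x,
\]
where $V$ is finite, $u^v$ is a pool at $v$, $X_1\subseteq X_0$ and $c_x>0$. Put $a=C_0\sqrt{n\ell}$ and $n_2=\lceil C_1a\rceil$ for constants chosen below, and let $n_1=n-n_2\ge n/2$. For $x\in X_1$ let $v_x=\mu_x+2\sigma_xa/(nc_x)$. Because $n/\ell$ is large, the values $v_x$ are distinct and lie in $[0,1]\setminus V$. Also $|v_x-\mu_x|$ is less than half the smallest gap between means.

\emph{First $n_1$ rounds.} At context $x$, predict $v\in V$ with probability $u^v_x/D_x$. If $x\in X_1$, predict $v_x$ with probability $c_x/D_x$. Choose $C_0$ so that, with probability $1-e^{-\ell}/2$, every coordinate of every $Z_t(v)$ stays within $a$ of its mean. Work on this event.

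For $v\in V$, the vector $Z_{n_1}(v)$ has mean zero and lies in $W_v$ by Lemma~\ref{lem:free}(i). So $-Z_{n_1}(v)\in A_v$, with norm $O(a)$. For $x\in X_1$, we have $-Z_{n_1}(v_x)=\beta_x\sigma_x\phi(x)$, where $\beta_x$ has mean $2an_1/n\in[a,2a]$. Hence $\beta_x\in[0,3a]$ and $-Z_{n_1}(v_x)\in A_{\mu_x}$.

Apply Lemma~\ref{lem:free}(ii) to these vectors. In the second case, multiply the coefficient of each $x'\ne x$ by $(\mu_{x'}-\mu_x)/(\mu_{x'}-v_x)\in(0,2]$. For every value $v$ used so far, this gives $b^v\ge0$ with
\[
\sum_xb^v_x(\mu_x-v)\phi(x)=-Z_{n_1}(v),\qquad\|b^v\|_1\le Ca,
\]
where $C$ does not depend on $C_1$. Choose $C_1$ so that $\sum_vb_x^v\le n_2D_x$ for all $x$.

\emph{Last $n_2$ rounds.} At context $x$, predict $v$ with probability $b^v_x/(n_2D_x)$, and predict $\mu_x$ with the remaining probability. Given the first phase, every $Z_n(v)$ has mean zero. Only boundedly many values are used. Hoeffding's inequality gives $\Err_n\le C\sqrt{n_2\ell}\le Cn^{1/4}\ell$, except with probability $e^{-\ell}/2$. The running error is $O(a+n_2)$ throughout.
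\end{proof}

\begin{proof}[Proof of the remaining upper bounds in Theorem~\ref{thm:tri}]
For (b), apply Lemma~\ref{lem:known} with $n=T$ and $\ell=\log(3T)$. For (c), predicting $\mu_{x_t}$ gives expected error $O(\sqrt T)$ by a second-moment bound.

We now construct the single learner. Put $\ell=\log^2T$ and predict arbitrarily for $\lceil\ell\rceil$ rounds. Then play in epochs, where an epoch that starts after $t$ rounds has length $n=\min\{t,T-t\}$. Let $\widehat P$ be the empirical law of those $t$ rounds. Call an integer $R$ \emph{attainable} if some $n$-round learner, on i.i.d.\ data from $\widehat P$, has $\Err_n\le R$ and $\max_j\Err_j\le T^{3/5}$ with probability at least $1-e^{-\ell/4}$. Run a learner that attains the least such $R$. If there is none, or if the error within the epoch ever exceeds $T^{3/5}$, switch permanently to the tilted-bin algorithm with $\cS=\pm\cG$. There are $O(\log T)$ epochs, so the worst-case bound follows from Theorem~\ref{thm:edge}.

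Suppose the data are i.i.d.\ from $P$ and $T$ is large. With probability $1-O(1/T)$, every epoch starts with $\|\widehat P-P\|_\infty\le C\sqrt{\log(T)/t}=o(1)$. Since $P$ has full support, both $\chi^2$-divergences between $P$ and $\widehat P$ are then at most $C\log(T)/t$. As $n\le t$, both likelihood ratios between the $n$-fold products have second moment at most $T^{C}$. By Cauchy--Schwarz, a learner that fails with probability $q$ under one law fails with probability at most $T^{C/2}\sqrt q$ under the other.

We use this twice. The learner of Lemma~\ref{lem:known} fails under $\widehat P$ with probability at most $T^{C/2}e^{-\ell/2}\le e^{-\ell/4}$, so $R\le CT^\alpha\ell$. The learner we actually run fails under $P$ with probability at most $T^{C/2}e^{-\ell/8}\le T^{-2}$. Summing over epochs gives expected error $O(T^\alpha\log^3T)$.
\end{proof}

\subsection{Analysis of the Tilted-Bin Algorithm}

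Let $X_t=h_{t,p_t}(y_t-p_t)$ and $\overline M_S(I)=\sum_{t\in S}\rho_{t,I}\E[|y_t-r_I|\mid\cK_t]$. The next two lemmas are proved in Appendix~\ref{app:alg}. They hold for all bins $I$ of depth at most $d_{\max}$, contiguous $S\subseteq[T]$, $f\in\conv\cS$ and $\eta\in H$.

\begin{lemma}[Tilt regret]\label{lem:tilt}
On every run, $G_S(I)\ge\sum_{t\in S}\rho_{t,I}f(x_t)(y_t-r_I)-2\eta M_S(I)-L/\eta$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
On one event $\cE$ of probability at least $1-T^{-2}$,
\begin{align}
\sum_{t:I_t=I}\Bigl(X_t+\frac{w_I}6|X_t|\Bigr)&\le\debt_{[T]}(I)+\frac{9L}{w_I},\label{eq:E1}\\
\sum_{t\in S}\rho_{t,I}f(x_t)(y_t-r_I)&\ge\sum_{t\in S}\rho_{t,I}\E[f(x_t)(y_t-r_I)\mid\cK_t]-\eta\overline M_S(I)-\frac L\eta,\label{eq:E2}\\
M_S(I)&\le2\overline M_S(I)+L.\label{eq:E3}
\end{align}
\end{lemma}

\begin{lemma}[Split count]\label{lem:split}
On every run, at most $3Tw_d^2/(2L)$ bins of depth $d$ split. In particular, none of depth $d_{\max}$ does. On $\cE$, at most $N_d$ bins of depth $d$ split.
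\end{lemma}
\begin{proof}
Write $w=w_d$. Lemma~\ref{lem:tilt} with $f=0$ and $\eta=w/2$ gives $\debt_{[t]}(I)\le6wM_{[t]}(I)+2L/w$. So a bin that splits has mass at least $L/(3w^2)$. The total mass of all bins is at most $T/2$. This proves the first claim.

For the second, suppose $\gamma(r_I)>20w$, and take a partition attaining the minimum in Definition~\ref{def:edge}. Each of its blocks has $\gamma_S:=\gamma_S(r_I)>20w$. Choose $\eta\in H$ with $\gamma_S/20<\eta\le\gamma_S/10$, and let $f$ witness $\gamma_S$. For any initial part $S'$ of $S$, Lemma~\ref{lem:tilt}, \eqref{eq:E2} and \eqref{eq:E3} give
\begin{align*}
\debt_{S'}(I)&\le(5w+2\eta)M_{S'}(I)-(\gamma_S-\eta)\overline M_{S'}(I)+2L/\eta\\
&\le(10w+5\eta-\gamma_S)\overline M_{S'}(I)+L+2L/\eta\ \le\ 41L/\gamma_S.
\end{align*}
Summing over blocks gives $\debt_{[t]}(I)\le41L/\gamma(r_I)<4L/w$ for every $t$. So $I$ never splits.
\end{proof}

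\begin{lemma}[Error accounting]\label{lem:account}
Let $m_d$ be the number of depth-$d$ bins that are ever active. On $\cE$,
\[
\MC_\cG(T)\le CL\sum_d\frac{m_d}{w_d}+C\sqrt{TL\textstyle\sum_dm_d}.
\]
If $\cG=\{\one\}$, the square-root term can be omitted.
\end{lemma}
\begin{proof}
Debt increases by at most $3$ in a round. So the split rule and \eqref{eq:E1} give
\begin{equation}\label{eq:perbin}
\sum_{t:I_t=I}X_t+\frac{w_I}6Y_I\le\frac{CL}{w_I},\qquad\text{where }Y_I=\sum_{t:I_t=I}|X_t|.
\end{equation}
In rounds settled by step 1 we have $X_t\le1/T$, because $v_{\min}$ and $1-v_{\max}$ are at most $1/T$. Treat these rounds as one extra bin of width $1$, with endpoints $v_{\min}$ and $v_{\max}$. It also satisfies \eqref{eq:perbin}.

AdaHedge uses exponential weights with a uniform prior and an adaptive learning rate. With $K\ge2$ experts and gains in $[-1,1]$, its regret is at most $C(\sqrt{Q\log K}+\log K)$, where $Q$ is the sum over rounds of the variance of the gain under its weights \citep[Theorem~6]{rooij}. Applied at endpoint $v$, this gives
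\begin{equation}\label{eq:hedge}
\max_g|Z_T(v)_g|\le\sum_{t:p_t=v}X_t+C\sqrt{LQ_v}+CL.
\end{equation}
There are at most $2\sum_dm_d$ endpoints, and $\sum_vQ_v\le T$. Sum \eqref{eq:hedge} over $v$ and use \eqref{eq:perbin} and Cauchy--Schwarz to get the first claim.

Now let $\cG=\{\one\}$, and let $q_\pm$ be the weights of the experts $\pm\one$. One of these experts has nonpositive cumulative gain. Its weight is at most that of each zero expert, and so at most $1/T$. Hence $q_++q_-\le|h_{t,v}|+2/T$, which gives $Q_v\le2+\sum_{t:p_t=v}|X_t|$. Each bin has two endpoints, so
\[
C\sum_v\sqrt{LQ_v}\le C\sum_v\sqrt{2L}+2C\sum_I\sqrt{LY_I}\le\sum_I\Bigl(\frac{w_I}6Y_I+\frac{C'L}{w_I}\Bigr).
\]
Summing \eqref{eq:hedge} and applying \eqref{eq:perbin} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Work on $\cE$ and put $\Theta_d=\min\{N_d,Tw_d^2/L\}$. We have $m_0=2\lceil\ln T\rceil$, and $m_{d+1}\le3\Theta_d$ by Lemma~\ref{lem:split}. Also
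\[
\frac{L\Theta_d}{w_d}=\min\Bigl\{\frac{LN_d}{w_d},Tw_d\Bigr\}\le\sqrt{TL\Theta_d}=\min\bigl\{\sqrt{TLN_d},Tw_d\bigr\}.
\]
Both bounds now follow from Lemma~\ref{lem:account}. In the first bound we may assume $L\log T\le T$, since the error is at most $T$. For the worst case, use $N_d\le2\lceil\ln T\rceil/w_d$ and sum the geometric series on either side of $w=(L\log(T)/T)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hint}]
Since $y-r=(2y-1)|y-r|$, we have $\gamma(r)\ge\gamma$ for every $r$. So $N_d=0$ when $w_d<\gamma/20$, and $N_d\le2\lceil\ln T\rceil/w_d$ otherwise. Substitute in Theorem~\ref{thm:edge}. For the last claim, the choice of copy is $\cK_t$-measurable. The same proof therefore applies to each copy, with $\rho_t=X_t=0$ in rounds where it is idle. At most $T$ copies are started, so a union bound and subadditivity finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
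Let $\cK_t$ include $x_t$. For a Bernoulli outcome with mean $\mu$, we have $|\mu-r|/\E|y-r|=\tanh(\delta/2)$, where $\delta$ is the distance between the logits of $\mu$ and $r$. Taking $f=h/B_S$ gives $1/\gamma_S(r)\le\frac43B_S(1+2/\delta_S(r))$. Here $\delta_S(r)$ is the logit distance from $r$ to the nearest of the $K_S$ means. A harmonic sum over the depth-$d$ bins gives $\sum_I\min\{1,w_d/\gamma_S(r_I)\}\le CB_SK_S\log T$. Every bin counted by $N_d$ has $\sum_S\min\{1,w_d/\gamma_S(r_I)\}\ge1/20$. Hence $N_d\le C\log T\sum_SB_SK_S$, and Theorem~\ref{thm:edge} applies.
\end{proof}

\section{Tightness}

\subsection{Lower Bounds for Pinned and Critical Instances}

Fix an instance and any learner. We first show that a learner with small error can rarely use a value at which the context is not free.

\begin{lemma}[Non-free rounds]\label{lem:nonfree}
Let $U=\#\{t:x_t\notin F_{p_t}\}$. For every $\beta>0$, $\Pr[U\ge\beta]\le C\,\E\Err_T/\sqrt\beta$.
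\end{lemma}
\begin{proof}
With $k_v$ from Lemma~\ref{lem:free}(iii), write
\[
Y:=\sum_v\langle k_v,Z_T(v)\rangle=\sum_t\langle k_{p_t},\phi(x_t)\rangle(y_t-\mu_{x_t})+\sum_t\langle k_{p_t},\phi(x_t)\rangle(\mu_{x_t}-p_t).
\]
The first sum, $N$, is the endpoint of a martingale. The second is nonnegative and has mean $\E Y$. Hence $\E|N|\le2\E|Y|\le C\,\E\Err_T$. Since $|y_t-\mu_{x_t}|\ge c$, the squared increments of $N$ sum to at least $c^2U$. Now apply the weak-type inequality of \citet{burk}: a martingale with increments $d_t$ satisfies $\Pr[(\sum_td_t^2)^{1/2}\ge a]\le3\,\E|\sum_td_t|/a$.
\end{proof}

If $D$ is not interior to $\cC$, separation gives a nonzero $\lambda\in\R^\cX$ with $\langle\lambda,u\rangle\ge0$ on $\cC$ and $\langle\lambda,D\rangle\le0$. For pinned $P$ we can take $\langle\lambda,D\rangle<0$. For critical $P$ we have $\langle\lambda,D\rangle=0$. The next lemma, proved in Appendix~\ref{app:geom}, turns $\lambda$ into a calibration test.

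\begin{lemma}[Separating tests]\label{lem:price}
For every $v\in[0,1]$ there is $\psi_v\in\R^\cG$ such that
\[
\lambda_x\ge\langle\psi_v,\phi(x)\rangle(\mu_x-v)-\|\lambda\|_\infty\one[x\notin F_v]\qquad\text{for all }x.
\]
If every mean different from $v$ is at distance at least $\delta$ from $v$, then $\|\psi_v\|\le C/\delta$. If the means are distinct, then $\sup_v\|\psi_v\|\le C$.
\end{lemma}

Summing this inequality over the rounds gives
\begin{equation}\label{eq:master}
\Sigma:=\sum_t\Bigl(\lambda_{x_t}+\langle\psi_{p_t},\phi(x_t)\rangle(y_t-\mu_{x_t})\Bigr)\ \ge\ \sum_v\langle\psi_v,Z_T(v)\rangle-CU.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tri}(b)]
The summands of $\Sigma$ are bounded martingale differences. Their two parts are conditionally uncorrelated, so each has conditional variance at least $\sum_xD_x\lambda_x^2>0$. Thus $\E\Sigma^2=\Theta(T)$, and $\E\Sigma^4=O(T^2)$ by Azuma's inequality. H\"older's inequality gives $\E|\Sigma|\ge(\E\Sigma^2)^{3/2}/(\E\Sigma^4)^{1/2}\ge c\sqrt T$. The negative part of $\Sigma$ has mean $\E|\Sigma|/2$, so the Paley--Zygmund inequality gives $\Pr[\Sigma\le-c\sqrt T]\ge c$.

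By \eqref{eq:master}, this event forces $U\ge c'\sqrt T$ or $\Err_T\ge c'\sqrt T$. Lemma~\ref{lem:nonfree} and Markov's inequality then give $c\le C\,\E\Err_T/T^{1/4}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tri}(c)]
Let $\delta=\epsilon/\sqrt T$ for a small constant $\epsilon\in(0,1)$. Form a second learner by moving each prediction within $\delta$ of a mean to the nearest mean. Mark its quantities with primes. Then $\Err'_T\le\Err_T+C\delta T$.

Each value used by the second learner is of one of two kinds. If it is a mean, then $\|\psi_v\|\le C$. Otherwise $Z'_T(v)=Z_T(v)$ and $\|\psi_v\|\le C/\delta$. Integrating Lemma~\ref{lem:nonfree} over $\beta\le T$ gives $\E U'\le C\sqrt T\,\E\Err_T'$. Take expectations in \eqref{eq:master} for the second learner:
\[
T|\langle\lambda,D\rangle|\le\frac C\delta\,\E\Err_T+C\sqrt T\,\E\Err'_T\le\frac{C\sqrt T}\epsilon\,\E\Err_T+C\epsilon T.
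\]
For small enough $\epsilon$ this yields $\E\Err_T\ge c\sqrt T$.
\end{proof}

\subsection{Tightness of the Edge Profile}

Let $\cZ$ be finite. Let $\cQ$ be any nonempty compact convex set of laws of $(z,y)\in\cZ\times\{0,1\}$ with $\E_Q[y\mid z]\in[\frac14,\frac34]$. In the \emph{$\cQ$-game}, contexts are pairs $x_t=(a_t,z_t)$, and groups depend only on $a_t$. Nature chooses $a_t$ and $Q_t\in\cQ$, and then draws $(z_t,y_t)\sim Q_t$. Define
\[
\gamma_\cQ(r)=\min_{Q\in\cQ}\frac{\E_Q\bigl|\E_Q[y\mid z]-r\bigr|}{\E_Q|y-r|},\qquad
\Lambda_T(\cQ)=\sqrt T+\max_{d\le d_{\max}}\min\bigl\{\sqrt{TN_d(\cQ)},\,Tw_d\bigr\},
\]
where $N_d(\cQ)$ counts the depth-$d$ bins with $\gamma_\cQ(r_I)\le20w_d$.

\begin{theorem}[Optimality for every class]\label{thm:tight}
Let $\cS$ consist of $\pm\cG$ and all maps $\cZ\to\{\pm1\}$. In every $\cQ$-game, the tilted-bin algorithm has expected error $O(\sqrt L\log T\cdot\Lambda_T(\cQ))$. Conversely, for every $\cQ$ and $T$, there are $\mathrm{poly}(T)$ groups and an oblivious Nature against which every learner has expected error $\Omega(\Lambda_T(\cQ)/\log T)$.
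\end{theorem}

\begin{proof}
Fix $r$. For each $Q\in\cQ$, some $f\in[-1,1]^\cZ$ has $\E_Q[f(z)(y-r)-\gamma_\cQ(r)|y-r|]\ge0$. By the minimax theorem, one $f$ works for all $Q$. So $N_d\le N_d(\cQ)$, and Theorem~\ref{thm:edge} gives the upper bound.

\textbf{Step 1: The instance.} Let $d$ attain the maximum in $\Lambda_T$, and write $w=w_d$ and $N=N_d(\cQ)$. If $N=0$ or $w>2^{-10}$, then $\Lambda_T=O(\sqrt{T\log T})$. In that case take $m=1$ and any $Q^1\in\cQ$; Step 2 alone will suffice.

Otherwise, each counted bin has a law $Q\in\cQ$ with $\E_Q|\E_Q[y\mid z]-r_I|\le20w$. The centers of these bins lie in $[\frac18,\frac78]$, and so are at least $w/10$ apart. Keep every 840th. This gives $m=\lceil N/840\rceil\le T$ centers $r_1<\dots<r_m$, at least $84w$ apart, with laws $Q^1,\dots,Q^m$.

Let $i_t$ cycle through $[m]$, and set $Q_t=Q^{i_t}$ and $a_t=t$. Take a family of $\mathrm{poly}(T)$ maps $\chi:[T]\to\{\pm1\}$ such that a random member has four-wise independent uniform values \citep{abi}. The groups are $\one$, all $(1\pm\chi(t))/2$, and all $(1\pm\chi(\lceil i_t/2^j\rceil))/2$ with $0\le j\le\log_2m$. Each sign function $\zeta$ used here is a difference of two groups, so
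\begin{equation}\label{eq:sign}
\sum_v\Bigl|\sum_{t:p_t=v}\zeta(t)(y_t-v)\Bigr|\le2\MC_\cG(T).
\end{equation}

\textbf{Step 2: Noise cannot be cancelled.} For real numbers $c_t$, the second and fourth moments give $\E_\chi|\sum_tc_t\chi(t)|\ge(\sum_tc_t^2/3)^{1/2}$. Average \eqref{eq:sign} over $\zeta=\chi$. On every run,
\begin{equation}\label{eq:noise}
\MC_\cG(T)\ge c\sum_v\Bigl(\sum_{t:p_t=v}(y_t-v)^2\Bigr)^{1/2}.
\end{equation}
The right side is at least $c\sum_t(y_t-p_t)^2/\sqrt T$. Since $\E(y_t-p_t)^2\ge3/16$, the expected error is $\Omega(\sqrt T)$.

\textbf{Step 3: Predictions must track the centers.} For each $v$, the set $\{i:r_i<v\}$ is a prefix of $[m]$. It is a disjoint union of blocks $\{i:\lceil i/2^j\rceil=b\}$, at most one for each $j$. The indicator of such a block is $\E_\chi[\chi(b)\chi(\lceil i/2^j\rceil)]$. Put $\varepsilon_t=2\cdot\one[r_{i_t}<p_t]-1$. Applying \eqref{eq:sign} at each scale, and using the group $\one$, gives
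\[
\sum_t\varepsilon_t(p_t-y_t)\le C\log T\cdot\MC_\cG(T).
\]
The $t$-th summand has expectation at least $\E|p_t-r_{i_t}|-20w$. So either $\E\MC_\cG(T)\ge Tw/(C\log T)$, and we are done, or $\sum_t\E|p_t-r_{i_t}|\le21wT$.

\textbf{Step 4: Many values are used.} In the second case, call round $t$ good if $|p_t-r_{i_t}|<42w$. By Markov's inequality, at least $T/2$ rounds are good in expectation. A good round has $|y_t-p_t|\ge1/16$. The good rounds with a given prediction $v$ share one index $i_t$, so their number $n_v$ is at most $2T/m$. By \eqref{eq:noise},
\[
\E\MC_\cG(T)\ge c\,\E\sum_v\sqrt{n_v}\ge c\sqrt{\frac m{2T}}\;\E\sum_vn_v\ge c'\sqrt{TN}.\qedhere
\]
\end{proof}

As an application, take a $\gamma$-hint with $\gamma\le\frac15$, and let the base rate range over $[\frac25,\frac35]$. The conditional means lie in $[\frac14,\frac34]$. Choosing base rate $r$ shows that $\gamma_\cQ(r)\le\gamma$ for $r\in[\frac25,\frac35]$. Taking $w_d\asymp\max\{\gamma,T^{-1/3}\}$ gives $\Lambda_T=\Omega(\min\{\sqrt{T/\gamma},T^{2/3}\})$. So the multicalibration rate in Corollary~\ref{cor:hint} is optimal up to logarithmic factors.

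\appendix

\section{Geometry of the Pooling Cone}\label{app:geom}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Suppose $z=\sum_{x:\mu_x\ne v}b_x(\mu_x-v)\phi(x)$ lies in $W_v$, with $b\ge0$. If $b_x>0$, then $-b_x(\mu_x-v)\phi(x)$ is the sum of $-z$ and the other terms, so it lies in $A_v$. Hence $x\in F_v$. With $z=0$ this proves (i). It also proves the support claim in (ii).

By Carath\'eodory's theorem, each $z\in A_v$ is a nonnegative combination of linearly independent generators. There are finitely many such sets of generators, which gives the norm bound in (ii).

For (iii), consider the dual cone $A_v^*=\{k:\langle k,a\rangle\ge0\text{ for all }a\in A_v\}$. Since $A_v$ is closed, $A_v^*$ spans $W_v^\perp$, and so has nonempty interior in that subspace. For $x\notin F_v$, the functional $\langle\cdot,\phi(x)\rangle$ is nonzero on $W_v^\perp$. Choose $k_v\in A_v^*$ outside the finitely many kernels of these functionals, and scale it. The cone $A_v$ depends only on the signs of the numbers $\mu_x-v$, so finitely many vectors $k_v$ suffice.
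\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $\sigma_x\phi(x)=\sum_{x':\mu_{x'}\ne\mu_x}b_{x'}(\mu_{x'}-\mu_x)\phi(x')$ with $b\ge0$. For small $\epsilon>0$ and $v=\mu_x+\sigma_x\epsilon$, the vector
\[
\be_x+\epsilon\sum_{x':\mu_{x'}\ne\mu_x}b_{x'}\frac{\mu_{x'}-\mu_x}{\mu_{x'}-v}\,\be_{x'}
\]
is a pool at $v$. It tends to $\be_x$ as $\epsilon\to0$.

Now let the means be distinct, with smallest gap $\Delta$ (take $\Delta=1$ if $|\cX|=1$). We claim that
\begin{equation}\label{eq:near}
x\in F_v\ \text{ and }\ |\mu_x-v|<\Delta\quad\Longrightarrow\quad x\in X_0.
\end{equation}
This is immediate if $v=\mu_x$. Otherwise $(v-\mu_x)\phi(x)\in A_v$. Expand it with coefficients $b\ge0$ and move the term of $x$ to the left:
\[
(1+b_x)(v-\mu_x)\phi(x)=\sum_{x'\ne x}b_{x'}(\mu_{x'}-v)\phi(x').
\]
For $x'\ne x$, the numbers $\mu_{x'}-v$ and $\mu_{x'}-\mu_x$ have the same sign. So the right side is in $A_{\mu_x}$, which proves \eqref{eq:near}.

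Let $\mathcal N$ be the closure of the set of pools with $\|u\|_1=1$. It is a compact subset of the simplex. The convex cone it generates is therefore closed, and equals $\cl\cC$. It remains to decompose each $u\in\mathcal N$. Take pools $u^n\to u$ at values $v_n\to v$. Then $\sum_xu_x(\mu_x-v)\phi(x)=0$. So $u$ is a pool unless $u_x>0$ for the unique $x$ with $\mu_x=v$. In that case $u-u_x\be_x$ is a pool at $v$. Also $x\in F_{v_n}$ for large $n$ by Lemma~\ref{lem:free}(i), so $x\in X_0$ by \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
By Lemma~\ref{lem:closure}, $\lambda_x\ge0$ on $X_0$. This settles the inequality for $x\in F_v$ with $\mu_x=v$, whatever $\psi_v$ is. Consider the linear system
\[
\operatorname{sgn}(\mu_x-v)\langle\psi,\phi(x)\rangle\le\frac{\lambda_x}{|\mu_x-v|}\qquad(x\in F_v,\ \mu_x\ne v).
\]
If it were infeasible, Farkas' lemma would give multipliers $b_x\ge0$ such that $u_x=b_x/|\mu_x-v|$ is a pool with $\langle\lambda,u\rangle<0$. So it is feasible. Let $\psi$ be its least-norm solution.

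We use the bound of \citet{hoffman}: a feasible system $A\psi\le b$ has a solution of norm at most $C_A\max_i(-b_i)_+$, where $C_A$ depends only on $A$. Only finitely many matrices $A$ occur here. Therefore
\[
\|\psi\|\le C\max\bigl\{1/|\mu_x-v|:x\in F_v,\ \lambda_x<0\bigr\},
\]
where an empty maximum is zero. Every $x$ in this maximum has $\mu_x\ne v$, which gives the bound $C/\delta$. With distinct means, \eqref{eq:near} shows that every such $x$ has $|\mu_x-v|\ge\Delta$, which gives the uniform bound.

Finally set $\psi_v=\psi-\max_x|\langle\psi,\phi(x)\rangle|\cdot k_v$. This increases the norm by at most a constant factor. By Lemma~\ref{lem:free}(iii), it does not increase any product $\langle\psi,\phi(x)\rangle(\mu_x-v)$, and it makes the product nonpositive for $x\notin F_v$.
\end{proof}

\section{Algorithmic Properties}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
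This is the multiple-learning-rate argument of \citet{gse}, with start times added. Put $R_t(s)=\rho_{t,I}(s(x_t)-\theta_t)(y_t-r_I)$. Then $|R_t(s)|\le2\rho_{t,I}|y_t-r_I|\le1$, so all weights are positive. The choice of $\theta_t$ gives
\[
\sum_{s,\,\tau\le t,\,\eta}\eta\,\omega_{t,I}(s,\tau,\eta)R_t(s)=0.
\]
So the sum of all weights of $I$ remains equal to $|\cS|T|H|\le e^L$. Take $\tau=\min S$, and use $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$:
\[
\sum_{t\in S}R_t(s)\le\eta\sum_{t\in S}R_t(s)^2+\frac L\eta\le2\eta M_S(I)+\frac L\eta.
\]
Averaging over $s$ gives the claim for $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\xi_t$ be $\cF_t$-measurable with $|\eta\xi_t|\le1$, and let $\cF_{t-1}\subseteq\mathcal A_t\subseteq\cF_t$. The bound $e^a\le1+a+a^2$ gives $\E[e^{\eta\xi_t}\mid\mathcal A_t]\le\exp(\E[\eta\xi_t+\eta^2\xi_t^2\mid\mathcal A_t])$. By iterated expectation and Markov's inequality, for fixed $S$ and with probability at least $1-e^{-L}$,
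\begin{equation}\label{eq:mart}
\sum_{t\in S}\xi_t\le\sum_{t\in S}\E[\xi_t+\eta\xi_t^2\mid\mathcal A_t]+\frac L\eta.
\end{equation}

Steps 1 and 2 of the algorithm see $x_t$ only through $\phi(x_t)$, so $\rho_{t,I}$ is $\cK_t$-measurable. This remains true if $\cK_t$ includes $x_t$. Take $\mathcal A_t=\cK_t$. The choice $\xi_t=-\rho_{t,I}s(x_t)(y_t-r_I)$ gives \eqref{eq:E2} for $s\in\cS$, and averaging extends it to $f$. The choice $\xi_t=\rho_{t,I}|y_t-r_I|$ with $\eta=1$ gives \eqref{eq:E3}.

For \eqref{eq:E1}, write $w=w_I$. The functions $\ln\sig$ and $\ln(1-\sig)$ are $1$-Lipschitz. So for $v\in I$ and $y\in\{0,1\}$, the numbers $|y-v|$ and $|y-r_I|$ are within a factor $e^{w/2}$. It follows that
\[
|v-r_I|\le w|y-r_I|,\qquad|y-v|\le2|y-r_I|.
\]
In a round with $I_t=I=[l,u]$, step 4 gives
\[
\pi_t(l)h_{t,l}=\rho_t\Bigl(1-\frac{\theta_ta}{a+b}\Bigr),\qquad
\pi_t(u)h_{t,u}=-\rho_t\Bigl(1+\frac{\theta_tb}{a+b}\Bigr).
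\]
These two numbers sum to $-\rho_t\theta_t$, and their absolute values sum to at most $3\rho_t$. Let $\mathcal A_t$ be generated by $\cF_{t-1}$, $x_t$ and $y_t$. Given $\mathcal A_t$, the prediction still has law $\pi_t$. With $\nu_t=\rho_t|y_t-r_I|$, we get
\[
\E[X_t\mid\mathcal A_t]\le-\rho_t\theta_t(y_t-r_I)+3w\nu_t,\qquad\E[|X_t|\mid\mathcal A_t]\le6\nu_t.
\]
Take $\xi_t=\one[I_t=I](X_t+\frac w6|X_t|)$ and $\eta=w/9$. Then $\eta\xi_t^2\le\frac w6|X_t|$. So in rounds with $I_t=I$,
\[
\E[\xi_t+\eta\xi_t^2\mid\mathcal A_t]\le5w\nu_t-\rho_t\theta_t(y_t-r_I),
\]
which is the round's contribution to the debt. Thus \eqref{eq:mart} gives \eqref{eq:E1}.

We have used \eqref{eq:mart} at most $|\cS|\,T^{O(1)}$ times. By the choice of $L$, the total failure probability is at most $T^{-2}$.
\end{proof}

\end{document}
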